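# Sharp Landscape Thresholds for Rotation Synchronization without Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotation synchronization estimates $n$ elements of $\mathrm{SO}(d)$ from noisy relative measurements. It arises in structure from motion, robotic mapping and attitude consensus. The problem is nonconvex, and for $d\ge3$ the known condition-number guarantees against spurious local minima require lifting the rotations to a larger Stiefel manifold. In this paper, we study the problem on $\mathrm{SO}(d)^n$ itself, in terms of the condition number $\kappa$ of its dual certificate. For $\mathrm{SO}(3)$, we prove that every second-order critical point is globally optimal when $\kappa<3/2$, and that $3/2$ cannot be increased. For all sufficiently large $d$, we prove that the exact threshold is $1+4(d-1)/(d^2+2d-4)$. Over all dimensions the threshold is $1+\Theta(1/d)$. As a consequence, for each fixed $d$, the unrelaxed maximum likelihood problem has no spurious local minima under Gaussian noise of level up to a constant times $\sqrt{n/\log n}$.

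## 1 Introduction

Many estimation tasks require a network of cameras or robots to recover absolute orientations from relative ones (Wilson, Bindel, and Snavely 2016; Rosen et al. 2019). The least-squares formulation is

$$
\min_{X\in \mathrm{SO}(d)^n} f(X)=-\sum_{i,j=1}^n\langle C_{ij},X_iX_j^\top\rangle, \tag{1}
$$

where the block $C_{ij}=C_{ji}^\top\in\mathbb R^{d\times d}$ holds the weighted measurements between nodes $i$ and $j$. Gradient methods for (1) are cheap and need only communication between neighbors, but they can stop at local minima. We call the landscape *benign* if every second-order critical point is a global minimizer.

The usual remedy replaces each $X_i$ by a $d\times p$ matrix with orthonormal rows, where $p>d$ (Rosen et al. 2019; Dellaert et al. 2020). The lifted landscape is benign when the dual certificate at the optimum has a small enough condition number $\kappa$. The best bounds we know of are due to Ling (2026b). For $d=3$, they require $\kappa<1.0103$ at $p=4$, $\kappa<1.2309$ at $p=5$, and $\kappa<1.4721$ at $p=6$. They give nothing at $p=d$.

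The case $p=d$ has a difficulty of its own. The group $\mathrm O(d)$ is disconnected, so the problem on $\mathrm O(d)^n$ has spurious minima even when $\kappa=1$. A proof for (1) must therefore use the determinant constraint, which the existing arguments do not. This leads to the following question.

> **How well conditioned must the certificate be for problem (1), with no added dimension, to have a benign landscape?**

We approach it with the ambient-space technique that Wu, Hu, and Huang (2023) use for decentralized minimax optimization. Matrices are mixed by a mean-preserving linear operator, tangent vectors are averaged without transport, and each node is compared with the *induced arithmetic mean* (IAM). That work applies the technique near consensus. We apply it at arbitrary critical points, where the comparison with the IAM is what brings in the determinant. We make three contributions.

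1. For $\mathrm{SO}(3)$, the exact threshold is $\kappa=3/2$. This is larger than the bound previously known after lifting to $p=6$.
2. For all sufficiently large $d$, the exact threshold is
$$\kappa_d=\frac{d^2+6d-8}{d^2+2d-4}=1+\frac4d+O(d^{-2}).$$
The obstruction is a new family of spurious minima, in which every node is one of many tied choices for the IAM.
3. We obtain benign landscapes for (1) on well-connected sparse graphs with bounded residuals, and under Gaussian noise of order $\sqrt{n/\log n}$.

## 2 Related Works

### 2.1 Landscapes of Synchronization Problems

Markdahl, Thunberg, and Gonçalves (2020) proved almost-global consensus on Stiefel manifolds with $p$ large relative to $d$. McRae and Boumal (2024) extended this to $p\ge d+2$ and allowed noise. Ling (2026a) introduced the condition-number criterion. For $d=1$, Rakoto Endor and Waldspurger (2024) found the sharp condition $\kappa<p$. McRae (2025) added diagonal preconditioning and obtained the condition $\kappa<2$ for planar rotations. Ling (2026b) treated $p\ge d+2$, and $p=d+1$ for $d\le3$, and conjectured the threshold $2p/(d+1)$.

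From this line of work we borrow the idea of averaging the Hessian over directions of the form $A-X_iA^\top X_i$. Our extremal example for $d=3$ is the determinant-one part of the twisted state in Example 2.10 of Ling (2026b).

For unrelaxed rotations, Wilson, Bindel, and Snavely (2016) studied local convexity, and Eriksson et al. (2018) showed that a critical point with small residuals is globally optimal. Neither result excludes other local minima. A recent preprint (arXiv:2612.42054) treats one randomly initialized algorithm for $\mathrm O(3)$ under Gaussian noise. Our results concern all second-order critical points, and the main theorems assume no noise model.

### 2.2 Decentralized Optimization on Manifolds

Sarlette and Sepulchre (2009) developed consensus based on the IAM. They used the fact that local maxima of linear functions on $\mathrm{SO}(d)$ are global, and treated the noiseless complete graph. Chen et al. (2021) used the IAM to analyze decentralized gradient descent on the Stiefel manifold. Wu, Hu, and Huang (2023) extended that analysis to minimax problems. The last two works keep the nodes close to consensus throughout.

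## Notations

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $[A,B]=AB-BA$.

A *field* is a family $F=(F_i)$ indexed by the nodes. Given weights $\pi_i>0$ with sum one, we put $\mathbb EF=\sum_i\pi_iF_i$. Products, traces and norms of fields are taken node by node, and we usually omit the node index. When an $nd\times nd$ matrix acts on a field, the blocks of the field are stacked vertically. Constants in $O(\cdot)$ are absolute.

## 3 Preliminaries

### 3.1 Riemannian Gradients and Critical Points

The tangent space at an orthogonal matrix $X$ is $\{X\Omega:\Omega^\top=-\Omega\}$. The orthogonal projection onto it is
$$\mathcal P_X(A)=\tfrac12(A-XA^\top X).$$
A point is *second-order critical* if its Riemannian gradient is zero and its Riemannian Hessian is positive semidefinite. Such a point is *spurious* if it is not a global minimizer.

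### 3.2 Mean and Consensus on the Rotation Group

Let $X$ be a field of rotations and let $M=\mathbb EX$. An IAM is a nearest point to $M$ in the component of $\mathrm O(d)$ that contains the $X_i$. By the singular value decomposition, we can multiply all $X_i$ on the left and right by fixed orthogonal matrices so that

$$
\det X_i=-1,\qquad M=\operatorname{diag}(\sigma_1,\dots,\sigma_d),\qquad |\sigma_1|\le\sigma_2\le\dots\le\sigma_d\le1. \tag{2}
$$

In this frame, $Q=I-2e_1e_1^\top$ is an IAM. Each $X_i$ has the eigenvalue $-1$, so $\operatorname{tr}M\le d-2$. Hence the numbers $\rho_a=(1-\sigma_a)/2$ satisfy

$$
\rho_1\ge\dots\ge\rho_d\ge0,\qquad \sum_a\rho_a\ge1. \tag{3}
$$

## 4 Decentralized Riemannian Gradient Method

The basic method for (1) mixes in the ambient space, projects onto the tangent space, and retracts:

$$
X_i\leftarrow\operatorname{polar}\Big(X_i+\alpha\,\mathcal P_{X_i}\Big(\sum_jC_{ij}X_j\Big)\Big). \tag{4}
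$$

When each $C_{ij}$ is a gossip weight times the identity, this is the consensus part of the update of Wu, Hu, and Huang (2023).

For sufficiently small $\alpha>0$, analyticity makes the iterates converge to a critical point (Absil, Mahony, and Andrews 2005). The starting points that lead to a critical point with a negative Hessian direction form a null set (Lee et al. 2019). On a benign landscape, (4) therefore reaches a global minimizer from almost every start. The rest of the paper concerns the landscape.

## 5 Landscape Analysis

All proofs are in the supplementary materials below.

### 5.1 Assumptions

**Assumption 1.** There are $Z\in\mathrm{SO}(d)^n$ and a symmetric block-diagonal matrix $\Lambda$ such that $L=\Lambda-C$ is positive semidefinite and its kernel is the column span of $Z$.

This is the standard certificate of tightness for the semidefinite relaxation. It implies that the global minimizers are the points $(Z_iO)_i$ with $O\in\mathrm{SO}(d)$.

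For any choice of weights $\pi$, let $D=\operatorname{diag}(\pi_iI_d)$. Let $\kappa$ be the ratio of the largest eigenvalue of $D^{-1}L$ to its smallest nonzero eigenvalue. Uniform weights give the usual condition number.

Define $\kappa^*(d)$ as the supremum of all $t$ such that, for every $n$, $C$ and $\pi$, Assumption 1 and $\kappa<t$ imply a benign landscape.

### 5.2 A Useful Measure of Disagreement

The first lemma replaces the network by a few inequalities between averages.

**Lemma 1.** *Suppose that Assumption 1 holds, that (1) has a spurious second-order critical point, and that $1-1/\kappa<\lambda<1$. Then there are a field of rotations $X$ and a field of matrices $B$ with the following properties. Put*
$$M=\mathbb EX,\quad Y=X-M,\quad S=X^\top B,\quad R=B-M-\lambda Y,$$
$$y=\mathbb E\|Y\|^2,\qquad r^2=\mathbb E\|R\|^2,\qquad \Delta=-\mathbb E\langle R,Y\rangle .$$

*(a) The field $S$ is symmetric, $\mathbb ER=0$, $0<\Delta\le\lambda y$, and $r^2\le\lambda\Delta$.*

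*(b) For every skew-symmetric field $\Omega$ and every constant matrix $T$,*
$$
\mathbb E\langle\Omega+T,S(\Omega+T)\rangle\ge\|\mathbb E\,X(\Omega+T)\|^2. \tag{5}
$$

*(c) At every node, $\langle\Omega,S\Omega\rangle\ge0$ for all skew-symmetric $\Omega$, and $X$ maximizes $\langle B,\cdot\rangle$ over its component of $\mathrm O(d)$.*

These properties are preserved when $X$ and $B$ are multiplied by the same fixed orthogonal matrices, so they also hold in the frame (2). The definitions give

$$
\mathbb E\langle B,X\rangle=\|M\|^2+\lambda y-\Delta. \tag{6}
$$

Both landscape theorems are proved by showing that $\Delta$ cannot be positive.

### 5.3 Landscape Analysis on SO(3)

**Theorem 1.** *Let $d=3$. Under Assumption 1, if $\kappa<3/2$, then every second-order critical point of (1) is a global minimizer.*

**Remark 1.** Consider the $k$-step consensus problem of Wu, Hu, and Huang (2023) on $\mathrm{SO}(3)$, with $k$ even. If $\lambda_2$ is the second-largest eigenvalue modulus of the gossip matrix, then $\kappa\le1/(1-\lambda_2^k)$. The landscape is thus benign once $\lambda_2^k<1/3$, for any number of nodes.

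### 5.4 Landscape Analysis on SO(d)

The next lemma locates the spurious points of a well-conditioned problem. In the frame (2), their nodes are close to hyperplane reflections whose normals are spread over many directions.

**Lemma 2.** *There is an absolute constant $\lambda_0>0$ for which the following holds. In Lemma 1, let $d\ge2$ and $\lambda\le\lambda_0$, and use the frame (2). At each node choose a unit vector $w$ with $Xw=-w$, and put $U=X-(I-2ww^\top)$. Then $\|U\|=O(\|R\|)$ at every node, and*
$$\sigma_1\ge\tfrac1{20},\qquad y\le8,\qquad r=O(\lambda),\qquad \sum_a\rho_a=1+O(r^2),\qquad\rho_1=O(\sqrt\lambda).$$

**Theorem 2.** *There is an absolute constant $d_0$ such that, for $d\ge d_0$, Assumption 1 and $\kappa<\kappa_d$ imply that every second-order critical point of (1) is a global minimizer. There is also an absolute constant $c_0>0$ such that $\kappa^*(d)\ge1+c_0/d$ for all $d\ge2$.*

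### 5.5 Sharpness of the Thresholds

**Theorem 3.** *For every $d\ge2$ and $\kappa\ge\kappa_d$, some instance satisfying Assumption 1, with uniform weights and condition number $\kappa$, has a spurious second-order critical point. This point is a local minimizer if $\kappa>\kappa_d$. For $d=3$, the same holds with $3/2$ in place of $\kappa_d$.*

**Remark 2.** Theorems 1–3 give
$$\kappa^*(3)=\tfrac32,\qquad \kappa^*(d)=\kappa_d\quad(d\ge d_0).$$
Ling's conjectured formula for the lifted problem, evaluated at $p=d$, is $2d/(d+1)$. It is therefore the correct threshold for $\mathrm{SO}(3)$, but it is too large for every $d\ge5$. As $d$ grows, it tends to $2$ while the true threshold tends to $1$.

## 6 Applications

### 6.1 Rotation Averaging on Sparse Networks

Let $C_{ij}=a_{ij}O_{ij}$, where the $a_{ij}\ge0$ are the edge weights of a connected graph and $O_{ij}=O_{ji}^\top\in\mathrm{SO}(3)$. Let $\mu_2$ and $\mu_n$ be the smallest nonzero and the largest eigenvalue of the normalized graph Laplacian.

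**Corollary 1.** *Suppose that a first-order critical point $Z$ satisfies $\|O_{ij}-Z_iZ_j^\top\|_{\rm op}\le\zeta$ on every edge, where $2\mu_n+10\zeta<3\mu_2$. Then $Z$ is a global minimizer and, up to a common rotation, the only second-order critical point.*

### 6.2 Synchronization under Gaussian Noise

Let $C_{ij}=Z_i^\star Z_j^{\star\top}+\nu N_{ij}$ with $Z_i^\star\in\mathrm{SO}(d)$. The blocks $N_{ij}$ with $i<j$ have independent standard normal entries, $N_{ji}=N_{ij}^\top$, and $N_{ii}=0$.

**Corollary 2.** *For each $d\ge2$ there is $c_d>0$ such that, if $0\le\nu\le c_d\sqrt{n/\log n}$, then (1) has a benign landscape with probability tending to one as $n\to\infty$.*

For fixed $d$, this is the order of noise up to which Zhong and Boumal (2018) and Ling (2022) prove tightness of the semidefinite relaxation.

## 7 Conclusion

We showed that well-conditioned rotation synchronization has a benign landscape without any lifting. The threshold is exactly $3/2$ for $\mathrm{SO}(3)$ and exactly $\kappa_d$ in all sufficiently high dimensions. We have not computed $d_0$. For $4\le d<d_0$, our results give only $1+c_0/d\le\kappa^*(d)\le\kappa_d$, and the exact values remain open.

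# Supplementary Materials

## A. Proof of Lemma 1

Let $X$ be the spurious point. Replace $X_i$ by $Z_i^\top X_i$ and $L_{ij}$ by $Z_i^\top L_{ij}Z_j$. The kernel of $L$ then consists of the constant fields, and $X$ is not constant.

Let $\ell$ be the largest eigenvalue of $D^{-1}L$, and put $W=I-D^{-1}L/\ell$. This operator is self-adjoint for $\mathbb E\langle\cdot,\cdot\rangle$ and fixes constant fields. On mean-zero fields its spectrum lies in $[0,1-1/\kappa]$. Up to an additive constant, $f$ is a negative multiple of $\mathbb E\langle X,WX\rangle$. Set $B=WX$.

**(a)** First-order criticality says that $S$ is symmetric. We have $R=-(\lambda I-W)Y$, and $0\prec\lambda I-W\preceq\lambda I$ on mean-zero fields. Since $Y\ne0$, the other claims follow.

**(b)** For a matrix field $F$, define
$$
\mathcal Q(F)=\mathbb E\langle F,SF\rangle-\mathbb E\langle XF,W(XF)\rangle. \tag{7}
$$
Differentiating twice along $Xe^{t\Omega}$ shows that the Hessian of $f$ is a positive multiple of $\mathcal Q(\Omega)$.

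For constant $T$ we have $W(XT)=BT=XST$. Thus $T$ is in the kernel of the bilinear form of $\mathcal Q$, and $\mathcal Q(\Omega+T)=\mathcal Q(\Omega)\ge0$. Since $\mathbb E\langle V,WV\rangle\ge\|\mathbb EV\|^2$ for every field $V$, we obtain (5).

**(c)** Apply (5) with $T=0$ and $\Omega$ supported at one node. This gives $\langle\Omega,S\Omega\rangle\ge0$, so $S$ has nonnegative trace on every two-dimensional subspace.

For $O\in\mathrm{SO}(d)$, the symmetric part of $I-O$ is a nonnegative combination of projections onto such subspaces. Hence $\langle B,X-XO\rangle=\langle S,I-O\rangle\ge0$. ∎

## B. Proof of Theorem 1

Suppose there is a spurious point, and apply Lemma 1 with $\lambda=1/3$.

**Quaternions.** We use the classical linearization by unit quaternions (Horn 1987). If $w,w'\in\mathbb R^4$ represent $X,X'$, then $\langle X,X'\rangle=4(w^\top w')^2-1$. Therefore $X\mapsto ww^\top-I/4$ extends to a linear map $\iota$ from $\mathbb R^{3\times3}$ onto the traceless symmetric $4\times4$ matrices, and $\iota$ divides inner products by $4$.

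Put $\tilde B=\iota(B)+I/4$. Choose an orthonormal basis of $\mathbb R^4$ in which
$$\mathbb E\tilde B=\mathbb Eww^\top=\operatorname{diag}(p_1,\dots,p_4).$$
Then $\sum_ap_a=1$ and $s:=\sum_ap_a^2\ge1/4$. Since $X$ is not constant, $0\le p_a<1$.

By Lemma 1(c), $w$ is a top eigenvector of $\tilde B$. Let $\beta$ be its eigenvalue and put $H=\beta I-\tilde B$, so that $Hw=0$. Dividing (6) by $4$ and using $\Delta>0$ gives

$$
\mathbb E\beta<\frac{1+2s}3. \tag{8}
$$

Along a curve of unit vectors with velocity $z\perp w$, the matrix $ww^\top$ has velocity $zw^\top+wz^\top$, and $w^\top\tilde Bw$ has second derivative $-2z^\top Hz$. Along the corresponding curve of rotations, with velocity $X\Omega$, the second derivative of $\langle B,X\rangle$ is $-\langle\Omega,S\Omega\rangle$. So (5), with $T=0$, becomes

$$
\mathbb E\,z^\top Hz\ge\tfrac12\big\|\mathbb E[zw^\top+wz^\top-2(z^\top w)ww^\top]\big\|^2. \tag{9}
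$$

This holds for every vector field $z$, because neither side depends on the component of $z$ along $w$.

**Test fields.** Put $f_a=3p_a/(1-p_a)$. For $a,b\in\{1,\dots,4\}$, take
$$z^{ab}=f_aw_be_a+w_ae_b.$$
Since $Hw=0$, we have $\sum_b(z^{ab})^\top Hz^{ab}=f_a^2H_{aa}+w_a^2\operatorname{tr}H$. The left sides of (9) therefore sum to
$$\sum_a(1+f_a^2)(\mathbb E\beta-p_a).$$

For the right sides, fix $a$. Define $g,t\in\mathbb R^3$, indexed by $b\ne a$, by
$$g_b=f_ap_b+p_a,\qquad t_b=2(1+f_a)\mathbb Ew_a^2w_b^2.$$
For $z^{ab}$ with $b\neq a$, the matrix in (9) has entry $g_b-t_b$ in positions $(a,b)$ and $(b,a)$. For $z^{aa}$, it has entry $-t_b$ in position $(b,b)$ and entry $\sum_bt_b$ in position $(a,a)$. The four right sides for this $a$ thus sum to at least

$$
\|g-t\|^2+\tfrac12\|t\|^2+\tfrac12\Big(\sum_bt_b\Big)^2\ \ge\ \tfrac13\|g\|^2+\tfrac19\Big(\sum_bg_b\Big)^2.
$$

The inequality follows by minimizing over $t$ separately along $(1,1,1)$ and orthogonally to it. Our choice of $f_a$ gives $\|g\|^2=f_a^2(s-p_a^2)+9p_a^2$ and $\sum_bg_b=6p_a$.

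**The contradiction.** Summing over $a$ and using (8), we get
$$
\sum_a(1+f_a^2)\Big(\frac{1+2s}3-p_a\Big)>\frac13\sum_af_a^2(s-p_a^2)+7s.
$$
Since $\sum_af_a^2(1-p_a)^2=9s$, this rearranges to

$$
0<(1-4s)+\sum_af_a^2(s-p_a). \tag{10}
$$

The first term is nonpositive. For the second, write $f_a^2=p_a\phi(p_a)$, where $\phi(x)=9x/(1-x)^2$ is increasing on $[0,1)$. As $\sum_ap_a(s-p_a)=0$, the sum equals
$$\sum_ap_a\big(\phi(p_a)-\phi(s)\big)(s-p_a)\le0.$$
This contradicts (10). ∎

## C. Proof of Lemma 2

We take $\lambda_0\le1/100$ and decrease it as needed. Comparing each node with the IAM $Q=I-2e_1e_1^\top$, Lemma 1(c) and (6) give

$$
0\le\mathbb E\langle B,X-Q\rangle=\lambda y-\Delta-\langle M,Q-M\rangle. \tag{11}
$$

**Step 1: $\sigma_1\ge1/20$.** Suppose that $\sigma_1<1/20$. Let
$$K=\{a:|\sigma_a|\le\tfrac14\},\qquad k=|K|,\qquad m=\sum_a|\sigma_a|(1-|\sigma_a|).$$
Then $\langle M,Q-M\rangle=m-2\max(\sigma_1,0)$ and $y=\sum_a(1-\sigma_a^2)\le k+5m$. So (11) gives

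$$
(1-5\lambda)m+\Delta\le\lambda k+2\max(\sigma_1,0). \tag{12}
$$

If $k=0$, then $\sigma_1<-1/4$, and (12) contradicts $\Delta>0$.

If $k=1$, then (3) gives $\sum_{a\ge2}(1-\sigma_a)\ge1+\sigma_1\ge3/4$. Hence $m\ge3/16$, which contradicts (12).

If $k\ge2$, then (12) gives $\Delta\le k$, so $r\le\sqrt{\lambda k}$. For $a,b\in K$, apply (5) with $T=0$ and $\Omega=X^\top e_ae_b^\top-e_be_a^\top X$. We have
$$
(X\Omega)_{ab}=1-X_{ab}^2,\qquad
\langle\Omega,S\Omega\rangle=(BX^\top)_{aa}+(X^\top B)_{bb}-2X_{ab}B_{ab}.
$$
Since $\sum_{a,b\in K}X_{ab}^2\le k$, Cauchy–Schwarz shows that the right sides of (5) sum to at least $(k-1)^2$. Substituting $B=\lambda X+(1-\lambda)M+R$ in the left sides yields
$$
(k-1)^2\le2\lambda k^2+2(k-1)\sum_{a\in K}\sigma_a^2+(2k+2)\sqrt k\,r
\le\frac{k(k-1)}8+(2\lambda+3\sqrt\lambda)k^2.
$$
But $(k-1)^2-k(k-1)/8\ge3k^2/16$, so this is impossible for small $\lambda_0$.

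**Step 2: the nodes are near reflections.** Put $X_0=I-2ww^\top$. The matrix $I+U=XX_0$ is orthogonal, so
$$
U_{aa}\le0,\qquad -\operatorname{tr}U=\langle X,U\rangle=\tfrac12\|U\|^2. \tag{13}
$$
By Lemma 1(c),
$$0\le\langle B,U\rangle\le\tfrac12\big(\lambda-(1-\lambda)\sigma_1\big)\|U\|^2+\|R\|\|U\|.$$
Step 1 now gives $\|U\|\le51\|R\|$.

Let $u=\mathbb E\|U\|^2/4=O(r^2)$. Then $\sum_a\rho_a=1+u$, and hence $y\le4(1+u)$. Also $r^2\le\lambda^2y$. For small $\lambda_0$, these bounds imply $u\le1$, $y\le8$ and $r=O(\lambda)$. From (13) we also have

$$
\mathbb Ew_a^2\le\rho_a\le\mathbb Ew_a^2+u. \tag{14}
$$

**Step 3: the normals are spread out.** Direct expansion gives
$$\langle M,Q-M\rangle=4\sum_a\rho_a(\rho_1-\rho_a)+2u\sigma_1.$$
All terms are nonnegative, and $\sum_{a\ge2}\rho_a\ge1/2$. So (11) implies $\rho_1-\rho_2\le4\lambda$ and $\mathbb E\langle B,X-Q\rangle\le8\lambda$.

Let $\Omega_0=e_1w^\top-we_1^\top$. The symmetric part of $I-X_0Q$ is $2\Omega_0^\top\Omega_0$. Therefore
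$$2\langle\Omega_0,S\Omega_0\rangle=\langle B,X-Q\rangle-\langle B,UQ\rangle.$$
By (13), $|\langle M,UQ\rangle|\le\|U\|^2/2$ and $|\langle X,UQ\rangle|\le\|U\|^2/2+2\|U\|$. Thus $\mathbb E|\langle B,UQ\rangle|=O(\lambda r+r^2)$, and $\mathbb E\langle\Omega_0,S\Omega_0\rangle=O(\lambda)$.

Since $w_b^2\le1$, applying (5) and Lemma 1(c) to $w_b\Omega_0$ gives $\|\mathbb Ew_bX\Omega_0\|=O(\sqrt\lambda)$ for every $b$. Now
$$X\Omega_0=e_1w^\top+we_1^\top-2w_1ww^\top+Ue_1w^\top,$$
and so
$$
w_1(X\Omega_0)_{11}+w_2(X\Omega_0)_{12}\ge2w_1^2(1-w_1^2-w_2^2)+w_2^2-\|U\|\ge w_2^2-\|U\|.
$$
Hence $\mathbb Ew_2^2=O(\sqrt\lambda)$. Together with (14) and $\rho_1-\rho_2\le4\lambda$, this gives $\rho_1=O(\sqrt\lambda)$. ∎

## D. Proof of Theorem 2

By (3), $\rho_1\ge1/d$. Lemma 2 therefore shows that $\kappa^*(d)>1$ for each $d\ge2$. The second assertion follows from this and the first, because only finitely many $d$ lie below $d_0$.

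For the first assertion, suppose that $\kappa<\kappa_d$ and that a spurious point exists. For large $d$, Lemmas 1 and 2 apply with
$$\lambda=1-\frac1{\kappa_d}=\frac{4(d-1)}{d^2+6d-8}\le\frac4d.$$
Below, $o(\cdot)$ refers to $d\to\infty$ and is uniform over all instances.

**Step 1: preliminary estimates.** Write $M=\bar\sigma I-2\varepsilon$, where $\varepsilon$ is diagonal and traceless. Put
$$
v=I-M^2=\mathbb EYY^\top=\mathbb EY^\top Y,\qquad G=B-M=\lambda Y+R,\qquad \eta=\mathbb E\langle G,Y\rangle=\lambda y-\Delta.
$$
Note that $\mathbb EG=0$. Lemma 2 gives $0<\bar\sigma\le1-2/d$, $1-\bar\sigma=O(1/d)$ and $y=4+o(1)$. It also gives $|\varepsilon_a|\le\rho_1=o(1)$, $v_a\le4\rho_1$ and $\sum_a|\varepsilon_a|\le4$. Since $v_a=1-\bar\sigma^2+4\bar\sigma\varepsilon_a-4\varepsilon_a^2$, we get

$$
\operatorname{tr}(\varepsilon v)=(4+o(1))\|\varepsilon\|^2,\qquad
\operatorname{tr}(\varepsilon v^2)=o(\|\varepsilon\|^2),\qquad
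\operatorname{tr}(\varepsilon^2v)=o(\|\varepsilon\|^2). \tag{15}
$$

We have $Y-Y^\top=X-X^\top=U-U^\top$. Symmetry of $S$ gives $(1-\lambda)(X^\top M-MX)=R^\top X-X^\top R$. Finally, $\operatorname{tr}Y=\operatorname{tr}U-\mathbb E\operatorname{tr}U$. With (13), these identities imply

$$
\|Y-Y^\top\|+\|[M,Y]\|=O(\|R\|),\qquad
\mathbb E|\operatorname{tr}Y|=O(r^2),\qquad
\mathbb E(\operatorname{tr}Y)^2=O(dr^2). \tag{16}
$$

**Step 2: a family of inequalities.** Define
$$q=\frac{(d+2)(d-1)}d,\qquad\tau=\frac{d-2}q,\qquad c=\frac{(1-2/d)\,y}{dq}.$$
Then $\tau=1-O(1/d)$ and $c=O(d^{-2})$.

For a constant symmetric matrix $A$, apply (5) with $\Omega=X^\top A-AX$ and $T=\tau A$. Put $V=X\Omega=A-XAX$. The right side of (5) is $\|\mathbb EV+\tau MA\|^2$. The left side is $\mathbb E\langle B,\Psi\rangle$, where
$$\Psi=A^2X+(1+\tau^2)XA^2-2AX^\top A+2\tau VA.$$
Substituting $B=M+G$ and cancelling gives
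$$\|\mathbb EV\|^2\le\|[A,M]\|^2+\mathbb E\langle G,\Psi\rangle.$$

We have $\mathbb EV=A-MAM-\mathbb E\,YAY$. Use the bound $\|\mathbb EV\|^2\ge2\langle\mathbb EV,\hat A\rangle-\|\hat A\|^2$ with $\hat A=(1-c)A-MAM$. The identity $(1-\sigma_a\sigma_b)^2-(\sigma_a-\sigma_b)^2=v_av_b$ then yields

$$
0\le-\operatorname{tr}(AvAv)+c^2\|A\|^2+2\,\mathbb E\langle YAY,\hat A\rangle+\mathbb E\langle G,\Psi\rangle. \tag{17}
$$

Take $A^{ab}=e_ae_b^\top+e_be_a^\top-\frac2d\delta_{ab}I$. For a diagonal matrix $\omega$, define
$$\mathcal B_\omega(N,N')=\tfrac12\sum_{a,b}\omega_a\operatorname{tr}(A^{ab}NA^{ab}N').$$
Expanding, and using $\operatorname{tr}\varepsilon=0$, we find

$$
\begin{aligned}
\mathcal B_I(N,N')&=\operatorname{tr}N\operatorname{tr}N'+\langle N,N'\rangle-\tfrac2d\operatorname{tr}(NN'),\\
\mathcal B_\varepsilon(N,N')&=\tfrac12\big[\operatorname{tr}N\operatorname{tr}(\varepsilon N')+\operatorname{tr}(\varepsilon N)\operatorname{tr}N'\big]
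+\sum_{a,b}(\varepsilon_a+\varepsilon_b)N_{ab}\big(\tfrac12N'_{ab}-\tfrac2dN'_{ba}\big).
\end{aligned}
$$

Sum the right side of (17) over the $A^{ab}$ with weights $\omega_a/2$. Using $\mathbb EG=0$, the result is $\Phi(\omega)=\Phi_1+\dots+\Phi_5$, where

$$
\begin{aligned}
\Phi_1&=-\mathcal B_\omega(v,v)+c^2\mathcal B_\omega(I,I),\\
\Phi_2&=2\,\mathbb E\big[(1-c)\mathcal B_\omega(Y,Y)-\mathcal B_\omega(YM,MY)\big],\\
\Phi_3&=\mathbb E\,\mathcal B_\omega\big(I,\ YG^\top+(1+\tau^2)G^\top Y\big),\\
\Phi_4&=-2\,\mathbb E\,\mathcal B_\omega(Y,G),\\
\Phi_5&=-2\tau\,\mathbb E\,\mathcal B_\omega(X,G^\top X).
\end{aligned}
$$

The function $\Phi$ is linear in $\omega$, and $\Phi(\omega)\ge0$ whenever $\omega\succeq0$.

**Step 3: uniform weights.** We claim that

$$
\Phi(I)\le-d\Delta+48\|\varepsilon\|^2+O(dr^2). \tag{18}
$$

Since $\mathcal B_I(I,N)=q\operatorname{tr}N$,
$$\Phi_1=-y^2-(1-\tfrac2d)\|v\|^2+c^2dq,\qquad\Phi_3=(2+\tau^2)q\eta.$$

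For $\Phi_2$, use the identities
$$2Y_{ab}Y_{ba}=Y_{ab}^2+Y_{ba}^2-(Y_{ab}-Y_{ba})^2,\qquad 2\sigma_a\sigma_b=\sigma_a^2+\sigma_b^2-(\sigma_a-\sigma_b)^2.$$
By (16), $\mathbb E\operatorname{tr}(Y^2)=y+O(r^2)$. Likewise, both $\mathbb E\langle YM,MY\rangle$ and $\mathbb E\operatorname{tr}(YM^2Y)$ equal $y-\|v\|^2+O(r^2)$. Dropping the nonpositive term $-2\mathbb E(\operatorname{tr}MY)^2$, we obtain
$$\Phi_2\le2(1-\tfrac2d)(\|v\|^2-cy)+O(dr^2).$$

Also by (16), $\mathbb E\operatorname{tr}Y\operatorname{tr}G=O(dr^2)$ and $\mathbb E\operatorname{tr}(YG)=\eta+O(r^2)$. Hence
$$\Phi_4=-2(1-\tfrac2d)\eta+O(dr^2).$$

For $\Phi_5$, we have
$$\mathcal B_I(X,G^\top X)=\big(d-2-\tfrac12\|U\|^2\big)\langle G,X\rangle+\operatorname{tr}G-\tfrac2d\langle G,X^2\rangle.$$
The bounds $|\langle G,X\rangle|\le2\lambda d+\sqrt d\|R\|$ and $\|U\|\le2\sqrt d$ give $\mathbb E\|U\|^2|\langle G,X\rangle|=O(dr^2)$. Next, $\|X^2-I\|=\|X-X^\top\|=O(\|R\|)$ and $\langle X,X^2-I\rangle=0$. Since $X^2$ is orthogonal, $|\langle M,X^2-I\rangle|\le\|X^2-I\|^2/2$. Thus $\mathbb E\langle G,X^2\rangle=\mathbb E\langle G,X^2-I\rangle=O(r^2)$, and
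$$\Phi_5=-2\tau(d-2)\eta+O(dr^2).$$

The total coefficient of $\eta$ is $h=2d-(d-2)^2/q\ge d$. Also, $\|v\|^2\le y^2/d+16\|\varepsilon\|^2$. Substituting the value of $c$ gives
$$\Phi(I)\le-h\Delta+h\lambda y-\frac dq\,y^2+16\|\varepsilon\|^2+O(dr^2).$$

Our choice of $\lambda$ is exactly the one for which $h\lambda=\frac{4d}{d+2}=\frac dq\,y_0$, where $y_0=4(d-1)/d$. Moreover,
$$y=d(1-\bar\sigma^2)-4\|\varepsilon\|^2\ge y_0-4\|\varepsilon\|^2.$$
Since $d/q\le1$ and $y\le8$, we get $\frac dq\,y(y_0-y)\le32\|\varepsilon\|^2$. This proves (18).

**Step 4: tilted weights.** Call a quantity *negligible* if it is $o(\|\varepsilon\|^2+d^2r^2)$. In particular, $o(d)\|\varepsilon\|r$ and $O(dr^2)$ are negligible. We claim that

$$
\Phi(\varepsilon)=-8\|\varepsilon\|^2+\text{negligible}. \tag{19}
$$

We will use the following consequences of the formula for $\mathcal B_\varepsilon$:

$$
\mathcal B_\varepsilon(I,N)=\big(\tfrac d2+1-\tfrac4d\big)\operatorname{tr}(\varepsilon N),\qquad
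|\mathcal B_\varepsilon(N,N')|\le5\sqrt d\,\|\varepsilon\|\|N\|\|N'\|. \tag{20}
$$

*The term $\Phi_1$.* By (15),
$$\Phi_1=-y\operatorname{tr}(\varepsilon v)-(1-\tfrac4d)\operatorname{tr}(\varepsilon v^2)=-(16+o(1))\|\varepsilon\|^2.$$

*The term $\Phi_2$.* Its products of traces are $\operatorname{tr}Y\operatorname{tr}(\varepsilon Y)$ and
$$\operatorname{tr}(MY)\operatorname{tr}(\varepsilon MY)=\big(\bar\sigma\operatorname{tr}Y-2\operatorname{tr}(\varepsilon Y)\big)\operatorname{tr}(\varepsilon MY).$$
Both $\operatorname{tr}(\varepsilon Y)$ and $\operatorname{tr}(\varepsilon MY)$ are at most $8$ in absolute value. So, by (16), the terms containing $\operatorname{tr}Y$ have mean $O(r^2)$.

For $\varepsilon'\in\{\varepsilon,\varepsilon M\}$, (14) gives
$$
\mathbb E(\operatorname{tr}\varepsilon'Y)^2\le\mathbb E\big(\operatorname{tr}(\varepsilon'U)-2w^\top\varepsilon'w\big)^2=O(r^2+\rho_1)\|\varepsilon\|^2.
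$$
The remaining product of traces is therefore negligible by Cauchy–Schwarz.

In the entrywise sums, replacing $Y_{ab}Y_{ba}$ by $Y_{ab}^2$ changes the mean by $O(\|\varepsilon\|r)$. What remains are bounded multiples of $\sum_{a,b}(\varepsilon_a+\varepsilon_b)\chi_{ab}\mathbb EY_{ab}^2$, where $\chi_{ab}$ is $1-c-\sigma_a\sigma_b$ or $1-c-\sigma_b^2$. In both cases
$$\chi_{ab}=(1-c-\bar\sigma^2)+O(|\varepsilon_a|+|\varepsilon_b|).$$
The row and column sums of $(\mathbb EY_{ab}^2)$ are the $v_a$. Each remaining sum is thus $O(1/d)\operatorname{tr}(\varepsilon v)+O(\operatorname{tr}\varepsilon^2v)$. By (15), $\Phi_2$ is negligible.

*The term $\Phi_4$.* The same estimates give $\mathbb E\mathcal B_\varepsilon(Y,Y)=O(\|\varepsilon\|^2+r^2)$, and this is multiplied by $\lambda$. By (20), $\mathbb E\mathcal B_\varepsilon(Y,R)=O(\sqrt d\|\varepsilon\|r)$. So $\Phi_4$ is negligible.

*The terms $\Phi_3$ and $\Phi_5$.* Since $\mathbb EG^\top X=\mathbb EG^\top Y$,
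$$
\Phi_3+\Phi_5=\mathbb E\,\mathcal B_\varepsilon\big(I,YG^\top+(1-\tau)^2G^\top Y\big)-2\tau\,\mathbb E\,\mathcal B_\varepsilon(X-I,G^\top X).
$$
Both $\mathbb E\operatorname{tr}(\varepsilon YG^\top)$ and $\mathbb E\operatorname{tr}(\varepsilon G^\top Y)$ differ from $\lambda\operatorname{tr}(\varepsilon v)$ by at most $r\sqrt{\operatorname{tr}(\varepsilon^2v)}=o(\|\varepsilon\|r)$. As $d\lambda\to4$, (15) and (20) show that the first term is $8\|\varepsilon\|^2$ plus a negligible quantity.

In the second term, $\mathbb E\|X-I\|^2=4\sum_a\rho_a\le8$. The part coming from $R$ is therefore $O(\sqrt d\|\varepsilon\|r)$ by (20). The part coming from $\lambda Y$ is
$$-2\tau\lambda\,\mathbb E\,\mathcal B_\varepsilon(X-I,\,I-MX).$$
Put $P=ww^\top$, and replace the two arguments by $-2P$ and $I-\bar\sigma X_0=(1-\bar\sigma)I+2\bar\sigma P$. They change by at most $\|U\|$ and $\|U\|+2\|\varepsilon\|$ in norm. By (20), the error is $O\big(\lambda\sqrt d\|\varepsilon\|(r+\|\varepsilon\|)\big)$, which is negligible.

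Since $1-\bar\sigma=O(1/d)$ and $\mathcal B_\varepsilon(P,P)=(2-4/d)\operatorname{tr}(\varepsilon P)$, the expression after this replacement is
$$O(\lambda)\,\mathbb E\operatorname{tr}(\varepsilon P)=O(\lambda)\big(\|\varepsilon\|^2+O(\|\varepsilon\|r)\big).$$
This is also negligible, and (19) follows.

**Step 5: the contradiction.** For large $d$ we have $I+7\varepsilon\succeq0$. By (18) and (19),
$$0\le\Phi(I+7\varepsilon)\le-d\Delta-8\|\varepsilon\|^2+o\big(\|\varepsilon\|^2+d^2r^2\big).$$
Lemma 1(a) gives $d^2r^2\le d^2\lambda\Delta\le4d\Delta$ and $\Delta>0$. The right side is therefore negative once $d$ exceeds an absolute constant. ∎

## E. Proof of Theorem 3

Put $\lambda=1-1/\kappa$ and use uniform weights. Suppose that $X$ is a field of $n\ge3$ orthogonal matrices with a common determinant and $\mathbb EX=\sigma I$, where $0\le\sigma<1$. If the determinant is $-1$, right multiplication by one fixed reflection moves $X$ into $\mathrm{SO}(d)^n$ without changing $f$.

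Let $Y=X-\sigma I$. Let $\Pi_0$ and $\Pi_Y$ be the orthogonal projections of $\mathbb R^{nd}$ onto the constant fields and onto the column span of $Y$. Define
$$C=\Pi_0+\lambda\Pi_Y,\qquad L=I-C.$$
The eigenvalues of $L$ are $0$, $1-\lambda$ and $1$. So Assumption 1 holds with $Z_i=I$ and condition number $\kappa$, and $X$ is not a global minimizer.

In the notation of Section A, $W=C$ and $S=\lambda I+(1-\lambda)\sigma X^\top$. This is symmetric in both examples below, so $X$ is critical. Since $\mathbb EY^\top Y=(1-\sigma^2)I$, the Hessian form (7) is

$$
\mathcal Q(\Omega)=\mathbb E\langle\Omega,S\Omega\rangle-\|\mathbb EV\|^2-\frac{\lambda}{1-\sigma^2}\|\mathbb E\Omega-\sigma\mathbb EV\|^2,\qquad V=X\Omega. \tag{21}
$$

It does not change when a constant skew-symmetric matrix is added to $\Omega$.

We use one consequence of Cauchy–Schwarz. Suppose that each $V_i$ lies in a subspace of a Euclidean space, and that the orthogonal projections onto these subspaces average to $\theta$ times the identity. Then $\|\mathbb EV\|^2\le\theta\,\mathbb E\|V\|^2$.

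**The case $d=3$.** Let $X$ range over the twelve rotations of a regular tetrahedron, so that $\sigma=0$. Schur orthogonality gives $\mathbb E\,XA^\top X=A/3$, and hence $\mathbb E\mathcal P_X=\frac13\mathrm{id}$. After normalizing $\mathbb E\Omega=0$, we get
$$\mathcal Q(\Omega)\ge(\lambda-\tfrac13)\,\mathbb E\|\Omega\|^2.$$

**General $d$.** Choose finitely many unit vectors $w_i$ on which every polynomial of degree at most four has the same average as on the sphere. Such a set exists in every dimension (Seymour and Zaslavsky 1984). Put $X=I-2ww^\top$, so that $\sigma=1-2/d$.

Split $\Omega=\Omega_++\Omega_-$, where $\Omega_\pm=(\Omega\pm X\Omega X)/2$. Then $X\Omega_+=\Omega_+$. The matrix $V_-=X\Omega_-$ is symmetric and traceless, and it lies in the space $\{zw^\top+wz^\top:z\perp w\}$.

On skew-symmetric matrices, the projections $\Omega\mapsto\Omega_+$ average to $\sigma\,\mathrm{id}$, by direct computation. On traceless symmetric matrices, the projections onto the spaces containing $V_-$ average to a scalar, by the choice of the $w_i$ and Schur's lemma. Taking traces shows that this scalar is $2/(d+2)$.

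Adding a constant $\Omega_0$ to $\Omega$ changes $\mathbb E\Omega-\sigma\mathbb E\Omega_+$ by $(1-\sigma^2)\Omega_0$. We may therefore assume that this quantity is zero. Then (21) gives

$$
\begin{aligned}
\mathcal Q(\Omega)&=\big(\lambda+(1-\lambda)\sigma\big)\mathbb E\|\Omega_+\|^2-\|\mathbb E\Omega_+\|^2
+\lambda\mathbb E\|V_-\|^2-\Big(1+\frac{\lambda\sigma^2}{1-\sigma^2}\Big)\|\mathbb EV_-\|^2\\
&\ge\frac{2\lambda}d\,\mathbb E\|\Omega_+\|^2+\frac{\lambda(d^2+6d-8)-4(d-1)}{2(d+2)(d-1)}\,\mathbb E\|\Omega_-\|^2.
\end{aligned}
$$

The last coefficient is nonnegative exactly when $\kappa\ge\kappa_d$.

In both examples, a strict inequality in $\kappa$ makes the Hessian positive definite transversally to the orbit of common rotations. Since $f$ is invariant under these rotations, $X$ is then a local minimizer. ∎

## F. Proofs of the Corollaries

**Proof of Corollary 1.** Criticality makes $\Lambda_i=\sum_jC_{ij}Z_jZ_i^\top$ symmetric, and $L=\Lambda-C$ satisfies $LZ=0$.

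Conjugate $L$ by $\operatorname{diag}(Z_i)$ and normalize by the degrees. The result differs from the normalized graph Laplacian tensored with $I_3$ by at most $2\zeta$ in operator norm: the diagonal and off-diagonal parts each contribute at most $\zeta$. By Weyl's inequality, $3n-3$ of its eigenvalues lie in $[\mu_2-2\zeta,\mu_n+2\zeta]$.

By hypothesis, the endpoints of this interval are positive and their ratio is below $3/2$. The other three eigenvalues are zero, because $LZ=0$. Theorem 1 applies with $\pi_i$ proportional to the degrees. ∎

**Proof of Corollary 2.** We construct the certificate by the leave-one-out method of Zhong and Boumal (2018). In this proof, a field written without a node index is measured as a stacked matrix.

By rotational invariance, assume $Z_i^\star=I$. Put $\Xi=\nu N/n$, so that $C/n=\Pi_0+\Xi$. With probability tending to one,
$$\theta:=\|\Xi\|_{\rm op}=O(\nu\sqrt{d/n}),$$
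which tends to zero as $n\to\infty$. By Theorem 2, we can fix $\delta\in(0,1/8]$ with $(1+6\delta)/(1-6\delta)<\kappa^*(d)$.

*A family of fixed points.* Let $\psi(A)$ be the nearest point to $2A$ in the operator-norm unit ball. This map is $2$-Lipschitz. When $\|A-I\|\le1/2$, it returns the polar factor of $A$, which is a rotation.

Let $\mathcal S$ be the set of symmetric $\Sigma$ with $\|\Sigma-I\|\le1/4$. For $\theta\le1/4$, the contraction principle gives a unique solution $X(\Sigma)$ of
$$X_i=\psi\big(\Sigma+(\Xi X)_i\big),\qquad i=1,\dots,n,$$
and $\|X(\Sigma)-X(\Sigma')\|\le4\sqrt n\,\|\Sigma-\Sigma'\|$.

*A uniform bound.* Fix $\Sigma$ and $i$. Let $X^{(i)}$ solve the same equation with the $i$th block row and column of $\Xi$ set to zero. If the modified matrix has operator norm above $1/4$, define $X^{(i)}=0$.

The field $X^{(i)}$ is independent of the $i$th block row of $\Xi$. So the entries of $\xi_i=(\Xi X^{(i)})_i$ are conditionally centered Gaussian, with variance at most $\nu^2/n\le c_d^2/\log n$. For small $c_d$, we have $\|\xi_i\|\le\delta/2$ except with probability $n^{-d^2-2}$.

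Comparing the two fixed-point equations gives $\|X-X^{(i)}\|\le4(\|\xi_i\|+\theta\sqrt d)$. Hence
$$\|(\Xi X)_i\|\le\|\xi_i\|+4\theta(\|\xi_i\|+\theta\sqrt d).$$
Take a union bound over $i$ and over a $1/n$-net of $\mathcal S$ with at most $n^{d^2}$ points. By the Lipschitz bound in $\Sigma$, with probability tending to one, $\|(\Xi X(\Sigma))_i\|\le\delta$ for all $i$ and all $\Sigma\in\mathcal S$. Each $X_i(\Sigma)$ is then a rotation within $2\delta$ of $\psi(\Sigma)=I$.

*The certificate.* Let $\bar X$ be the mean of the $X_i(\Sigma)$. Sending $\Sigma$ to the symmetric part of $\bar X$ defines a continuous map of $\mathcal S$ into itself. By Brouwer's theorem, some $\Sigma$ satisfies $\bar X=\Sigma+\Omega$ with $\Omega$ skew-symmetric.

Each matrix $X_i^\top(\Sigma+(\Xi X)_i)$ is symmetric. Averaging over $i$ and using the symmetry of $\Xi$ shows that $\bar X^\top\Sigma$ is symmetric. Thus $\Omega\Sigma+\Sigma\Omega=0$, and $\Sigma\succ0$ forces $\Omega=0$.

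It follows that $(CX)_i/n=\Sigma+(\Xi X)_i=\Lambda_iX_i$, where $\Lambda_i$ is symmetric and $\|\Lambda_i-I\|\le5\delta$. The matrix $\Lambda-C/n$ annihilates $X$, and for large $n$ it is within $6\delta$ of $I-\Pi_0$ in operator norm. By Weyl's inequality, Assumption 1 holds with $\kappa\le(1+6\delta)/(1-6\delta)<\kappa^*(d)$. ∎
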